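# A sharp threshold for causal feature selection in time series with multi-lag latent common causes

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when the observed law of finite-valued time series forces a candidate to be a cause of a target, if the latent causes are memoryless but may act at arbitrarily many lags. In this setting no conditioning set need separate the target from a non-cause. We show that the answer is governed by two exponents of the observed law. The first, $\rho$, describes how long the past remains predictive. The second, $\kappa$, describes how long two plausible trajectories can keep disagreeing along the arrows of a proposed graph. If $\rho>\kappa$, no memoryless confounder with finitely many lags makes the graph fit. If $\rho<\kappa$, the graph is strongly connected, and the law comes from a positive finite-state system, such a confounder reproduces the law exactly. Apart from the case of equality, this gives necessary and sufficient conditions for certifying direct and indirect causes. No faithfulness or linearity is assumed. For any given bound on the latent lags we also obtain a test with finite-sample level.

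## 1 INTRODUCTION

In neuroscience, epidemiology and the monitoring of technical systems, one often wants to know which of several recorded series drive a target series of events. Some common causes are usually unrecorded. Even a short-lived one may reach the target by several routes with different delays.

Granger causality (Granger, 1969) can mistake such a common cause for an influence between the recorded series. Methods based on conditional independence (CI) avoid this error under faithfulness, at the price of leaving some relations undecided (Entner and Hoyer, 2010; Malinsky and Spirtes, 2018; Gerhardus and Runge, 2020; Gerhardus, 2024). Mastakouri, Schölkopf and Janzing (2021) showed that two CI tests per candidate find every unconfounded direct cause. Their completeness theorem requires the latent causes of the target to be memoryless and to act at a *single lag*. They observe that a second lag destroys the separating sets on which the method depends. This leaves open whether the observed law can still force a causal conclusion, and if so when.

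Here we answer this question for finite-valued series, up to a boundary case. We first prove inequalities that hold under memoryless confounding at any number of lags, and whose asymptotic form $\rho\le\kappa$ does not involve that number. Our main result is the converse. When $\rho<\kappa$, a time-invariant memoryless confounder explains the entire observed law, so no further constraint of any kind exists. Together the two results determine which causes the data force. Related work is discussed in Section 4.

## 2 THEORY AND METHODS

We observe a stationary process $Z_t=(X^1_t,\dots,X^d_t,Y_t)$, $t\in\mathbb Z$, with target $Y$. Each series takes values in a finite set containing $0$ and $1$, and $\mathcal Z$ is the product of these sets. For a set $A$ of observed series, $Z^A$ is the corresponding subprocess and $\mathcal A$ its alphabet. A word is a finite string of letters, and $P(u)$ is the probability of observing the word $u$.

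**Terminology-Notation:**

- **T1** A *pattern* $G$ consists of a set $A$ of observed series and parent sets $\mathrm{pa}(i)\subseteq A\times\{1,\dots,p\}$ for $i\in A$. The second entry is the lag, and always $(i,1)\in\mathrm{pa}(i)$. The pattern is *strongly connected* if its summary graph is.

- **T2** *Hypothesis $H(G,m)$*: a copy of $Z$ can be defined together with an i.i.d. sequence $(U_t)$ such that $U_{>t}$ is independent of $(Z_{\le t},U_{\le t})$ for all $t$, and
$$Z^i_t=g_i\big((Z^j_{t-\tau})_{(j,\tau)\in \mathrm{pa}(i)},\,U_{t-m},\dots,U_t\big),\qquad i\in A.\tag{1}$$
The state space of $U_t$ and the measurable maps $g_i$ are arbitrary. Private noise is included in $U$. We write $H(G)$ if $H(G,m)$ holds for some finite $m$.

- **T3** Two words $u,u'\in\mathcal A^n$, $n\ge p$, form an *admissible* pair if every entry $(i,t)$ with $t>p$ at which they disagree has a parent at which they disagree. An admissible pair is a *wire* if the words disagree somewhere in their last $p$ letters.

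- **T4** A *blocking set* $\mathcal C\subseteq\mathcal A^n$ contains at least one word of every wire. Put
$$\kappa_n=\min_{\mathcal C\text{ blocking}}P(\mathcal C),\qquad \kappa(G)=\limsup_n\kappa_n^{1/n}.$$

- **T5** With $F$ and $\Phi$ ranging over $[0,1]$-valued functions, put
$$\alpha_n=\sup_{F,\Phi}\big|\mathrm{Cov}\big(F(Z_{\le0}),\Phi(Z^A_{>n})\big)\big|,\qquad \rho(A)=\limsup_n\alpha_n^{1/n}.$$

- **T6** A candidate is a *forced cause* if it is an ancestor of $Y$ in every structural model that satisfies A1–A3 below and generates the observed law. It is a *forced direct cause* if it is a parent of $Y$ in every such model.

**Assumptions:**

- **A1** The structural equations are **time-invariant**. The noise vectors are i.i.d., and those after time $t$ are independent of all variables up to time $t$.
- **A2** Arrows **between observed series** have lags in $\{1,\dots,p\}$, with $p$ known.
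- **A3** The latent ancestors of $Y$ are **memoryless**, that is, they are coordinates of the noise. They may act on any observed series at all lags up to some finite unknown $m$. Other latent series may have memory.
- **A4** The observed law is **regular**: $Z$ is a marginal of a stationary Markov chain of finite order on a finite set $\mathcal Z\times\mathcal H$, with strictly positive transition probabilities.

A4 is needed only for the converse. It covers every finite-state causal model with positive mechanisms, whatever its lags and latent series.

**Theorem 1a** gives a sufficient condition for rejecting a pattern, and **Theorem 1b** is its finite-sample form. **Theorem 2** shows that the condition is necessary, up to equality. **Theorem 3** applies both to feature selection.

**Intuition for the conditions.** Suppose that $Y$ is binary and that its only observed parent is $Y_{t-1}$. Once the latent inputs are fixed, each step applies a constant map, the identity or the negation. A constant map erases the past. Information older than $m$ steps therefore survives only along stretches on which changing the initial value would flip the whole trajectory. If the mirror images of likely trajectories are unlikely, such stretches are rare, and $Y$ must forget quickly.

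Conversely, the confounder can propose a pair of mirror-image trajectories, and $Y$ can store one bit by following one of them. We will show that occasional one-bit transmissions of this kind can imitate a hidden state of any finite size.

**Theorem 1a [Sufficient condition for rejecting a pattern].** *Under $H(G,m)$,*
$$\alpha_{m+n}\le\kappa_n\qquad\text{for all } n\ge p.\tag{2}$$
*In particular, if $\rho(A)>\kappa(G)$, then $H(G)$ is false.*

*Proof.* Fix a blocking set $\mathcal C$ and consider the times $m+1,\dots,m+n$. From time $m+1$ on, the latent inputs in (1) belong to $U_{>0}$. Given $U_{>0}$, call a word on these times *possible* if its letters after the first $p$ satisfy (1). Any two possible words form an admissible pair. Hence all possible words outside $\mathcal C$ end in the same $p$ letters.

Start from these letters, or from zeros if there is no such word, and run (1) forward. This defines a sequence $\tilde Z^A_{>m+n}$ that depends only on $U_{>0}$. It equals $Z^A_{>m+n}$ whenever the actual word lies outside $\mathcal C$. Write $\Phi$ and $\tilde\Phi$ for the values of a test function on the two sequences. Since $\tilde\Phi$ is independent of $F=F(Z_{\le0})$,
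$$|\mathrm{Cov}(F,\Phi)|=\big|E[(F-EF)(\Phi-\tilde\Phi)]\big|\le P(\mathcal C).$$
This proves (2). Taking $n$-th roots gives $\rho(A)\le\kappa(G)$. ∎

**Theorem 1b [Finite-sample test].** *Fix a blocking set $\mathcal C\subseteq\mathcal A^n$ and a function $\Phi:\mathcal A^k\to[0,1]$. Put $D=m+n+k$, and let $T$ be a multiple of $D$. Let $F_t\in[0,1]$ be a function of $Z_{\le t}$, and set*
$$\Phi_t=\Phi(Z^A_{t+m+n+1},\dots,Z^A_{t+D}),\qquad N_t=1\{(Z^A_{t+m+1},\dots,Z^A_{t+m+n})\in\mathcal C\}.$$
*Bars denote averages over $1\le t\le T$. Under $H(G,m)$, the event*
$$\Big|\frac1T\sum_{t=1}^T(F_t-\bar F)\Phi_t\Big|>\bar N+\sqrt{\frac{2D\log(4/\delta)}{T}}\tag{3}$$
*has probability at most $\delta$. If $Z$ is ergodic and $\rho(A)>\kappa(G)$, then for every $m$ there is a test of this form whose power tends to one.*

*Proof.* The previous proof gives $\tilde\Phi_t$, a fixed function of $U_{t+1},\dots,U_{t+D}$, with $|\Phi_t-\tilde\Phi_t|\le N_t$. Let $\phi$ be its mean. The left side of (3) is at most
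$$\bar N+\Big|\frac1T\sum_t F_t(\tilde\Phi_t-\phi)\Big|+\Big|\frac1T\sum_t(\tilde\Phi_t-\phi)\Big|.$$
Along each residue class modulo $D$, the terms of either sum are martingale differences with conditional range at most one. Apply Hoeffding's lemma within the classes and Jensen's inequality across them. Each average then exceeds $x$ in absolute value with probability at most $2e^{-2x^2T/D}$, which gives the level.

If $\rho>\kappa$, then (2) fails for some $n$. By approximation it fails for test functions of finitely many letters, and the ergodic theorem gives the claim about power. ∎

**Theorem 2 [Necessary condition for rejecting a pattern].** *Assume A4, and let $G$ be strongly connected. If $\rho(A)<\kappa(G)$, then $H(G)$ is true. Moreover, $Z_t$ can be taken to be a time-invariant function of $U_{\le t}$.*

The proof generates $Z$ block by block, while maintaining a *forecast*, which is the law of the letters still to come. We need some notation and two lemmas, whose proofs are in the Appendix. The positive constants $c,C$ may change from line to line.

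*Forecasts.* Regard $P$ as the law of $(Z_1,Z_2,\dots)$. For a signed measure $\nu$ on $\mathcal Z^{\mathbb N}$ and a word $w$, put
$$\|\nu\|=\|d\nu/dP\|_\infty,\qquad \nu_w=\nu(w\,\cdot\,),\qquad S\nu=\sum_{z\in\mathcal Z}\nu_z .$$
The mass of $\nu_w$ is $\nu(w)$. For a word $u$ over $\mathcal A$, put $\nu_u=\sum_{w^A=u}\nu_w$.

Let $P^w=P_w/P(w)$. By A4 this is a mixture of the finitely many laws $Q_s$ obtained by fixing the state $s$ of the Markov chain. The $Q_s$ have mutually bounded densities, because $s$ affects only boundedly many transitions. Thus $\mathcal V=\mathrm{span}\{P^w\}$ is finite-dimensional, and
$$cP\le P^w\le CP,\qquad P(w)\ge c^{|w|},\qquad \|\nu_w\|\le CP(w)\|\nu\|.\tag{4}$$

Let $\mathcal V_0\subseteq\mathcal V$ consist of the measures of mass zero, and $\mathcal N\subseteq\mathcal V_0$ of those whose $A$-marginal vanishes. The space $\mathcal V_0$ is spanned by the measures $P^w-P$. The $A$-marginal of $S^n(P^w-P)$ is bounded on every event by $\alpha_n/P(w)$. So $S$ has spectral radius at most $\rho=\rho(A)$ on $\mathcal V_0/\mathcal N$. Separating the eigenvalues of modulus at most $\rho$ from the others gives an $S$-invariant decomposition
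$$\mathcal V_0=\mathcal V_{\rm fast}\oplus\mathcal V_{\rm slow},\qquad \mathcal V_{\rm slow}\subseteq\mathcal N.$$

Some blocks will be filled with zeros, and we must compensate for them. Put $\xi_j=\delta_{\mathbf 0^j}\otimes P-P$, so that $\xi_0=0$ and $\|\xi_j\|\le C^j$. Let $\mathcal J$ be the space of formal series $\sum_{j\ge1}c_j\xi_j$ with $\sup_je^{j^2}|c_j|<\infty$. On the formal direct sum $\mathcal V\oplus\mathcal J$ use the norm
$$\Big\|\nu+\sum_jc_j\xi_j\Big\|_*=\|\nu\|+\sup_je^{j^2}|c_j|.$$
Each element $\phi$ represents a measure with $\|\phi\|\le C\|\phi\|_*$. The operations above extend to formal series through the identity
$$(\xi_j)_z=1\{z=\mathbf 0\}(\xi_{j-1}+P)-P_z .$$
In particular $S\xi_j=\xi_{j-1}$.

*Signs.* Let $h^+=\mathbf 0^p$ and $h^-=\mathbf 1^p$, over either alphabet. Put $\sigma(w)=-1$ if $w$ ends in $h^-$, and $\sigma(w)=+1$ otherwise. A pair of words $(u,u')$ over $\mathcal A$ is *open* if $(h^+u,h^-u')$ is admissible. This relation is symmetric, since it depends only on where the words disagree.

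**Lemma 1 [Markers].** *For every $\ell_0$ there are i.i.d. variables $V_t$ and a time-invariant rule that decides from $V_{t-4\ell_0},\dots,V_t$ whether $t$ is a marker, such that markers are more than $\ell_0$ apart and*
$$\Pr\big(\text{no marker in }(t,t+j)\mid V_{\le t}\big)\le Ce^{-j^3}.$$

**Lemma 2 [One block].** *Under the hypotheses of Theorem 2 there are $\eta>0$, $\ell_0\ge p$, probability laws $\mu_0=P,\mu_1,\dots,\mu_N\in\mathcal V$, and a countable set of labels with law $q$, with the following properties.*

*(a) Each label $a$ has forecasts $\mu_{a,\sigma}$, $\sigma=\pm1$. A* plain *label has $\mu_{a,\sigma}=\mu_k+\zeta$ with $\zeta\in\mathcal J$. A* relay *label has $\mu_{a,\sigma}=P+\sigma\nu$ with $\nu\in\mathcal V_{\rm fast}\oplus\mathcal J$. Here $\|\zeta\|_*,\|\nu\|_*\le\eta$, and $\sum_aq(a)\mu_{a,+}=P$.*

*(b) Let $\ell\ge\ell_0$ and $\mu^\sigma=\mu_k+\zeta+\sigma\nu+\chi$, where $\zeta\in\mathcal V_0\oplus\mathcal J$, $\nu\in\mathcal V_{\rm fast}\oplus\mathcal J$ and $\chi\in\mathcal N$ have $*$-norm at most $2\eta$. For each $\sigma$ there are a probability law $K^\sigma(w,a)$ on words $w\in\mathcal Z^\ell$ and labels $a$, and elements $\chi'(w)\in\mathcal N$ of norm at most $\eta$, such that:*

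1. *The label has law $q$. Relay labels occur only with words ending in $h^+$ or $h^-$.*
2. $\mu^\sigma=\sum_{w,a}K^\sigma(w,a)\,\delta_w\otimes\big(\mu_{a,\sigma(w)}+\chi'(w)\big)$.
3. *The law of $(w^A,a)$ does not depend on $\chi$. Given $a$, the laws of $w^A$ under $K^+$ and $K^-$ have a coupling on open pairs, which is diagonal if $\nu=0$.*

*All these objects depend measurably on $(\zeta,\nu,\chi)$.*

*Proof of Theorem 2.*

**Step 1: blocks.** Attach to each time, independently, a variable $V_t$ from Lemma 1, a label with law $q$, and auxiliary uniform variables. Consecutive markers $T<T'$ delimit a block $(T,T']$. Fix a large $M$. Every block longer than $M$ is declared *void*. Every other block is declared void with probability $e^{-M^3}$, using an auxiliary variable at $T$.

At a marker $T$, let $\pi_j$ be the conditional probability, given $V_{\le T}$, that the next block is void and has length $j$. Put $\pi=\sum_j\pi_j$. These numbers depend only on $V_{T-4\ell_0},\dots,V_T$. By Lemma 1, $\sup_je^{j^2}\pi_j\to0$ uniformly as $M\to\infty$.

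**Step 2: filling the blocks.** The state at $T$ consists of the label $a$ at $T$, a sign $\sigma$, and an element $\chi\in\mathcal N$ with $\|\chi\|\le\eta$. Its forecast is $\mu=\mu_{a,\sigma}+\chi$. Let $a'$ be the label at $T'$.

A void block is filled with zeros, and the next state is $(a',+,0)$. For any other block we apply Lemma 2(b), with $\ell=T'-T$, to
$$\mu^\sigma=\frac{\mu_{a,\sigma}+\chi-\sum_j\pi_j(P+\xi_j)}{1-\pi}.\tag{5}$$
This has the required form when $M$ is large. Indeed, if $\mu_{a,\sigma}=\mu_k+\zeta+\sigma\nu$, then
$$(1-\pi)(\mu^\sigma-\mu_k)=\Big[\pi(\mu_k-P)+\zeta-\sum_j\pi_j\xi_j\Big]+\sigma\nu+\chi .$$
Using auxiliary variables at $T$, draw a pair $(u^+,u^-)$ from the coupling in item 3, given $a'$. Then draw $w$ from $K^\sigma$ conditioned on $w^A=u^\sigma$ and on $a'$. Fill the block with $w$. The next state is $(a',\sigma(w),\chi'(w))$.

Void blocks occur arbitrarily far in the past, and they reset $(\sigma,\chi)$. The recursion therefore defines a stationary process, which we call $Z$.

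**Step 3: the law is $P$.** Condition on the variables $V_{\le T}$, the labels up to $T$, and the auxiliary variables before $T$. Consider the expected value of $\delta_w\otimes(\text{next forecast})$. By Lemma 2(a), void blocks contribute $\sum_j\pi_j(P+\xi_j)$. By item 2, the other blocks contribute $(1-\pi)\mu^\sigma$. By (5), the sum is $\mu$.

Iterating this identity shows that the letters after $T$ have conditional law $\mu$. This law is absolutely continuous with respect to $P$, and $P$ is ergodic. So the frequency of every word $w$ converges almost surely to $P(w)$. As $Z$ is stationary, its law is $P$.

**Step 4: the equations (1).** The variables attached to the times in $[t-M-4\ell_0,\,t+M]$ determine whether the block containing $t$ is void. If it is not, they also determine its endpoints and the pair $(u^+,u^-)$, because this pair was drawn without using $\sigma$ or $\chi$.

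Define $g_i$ to be $0$ in a void block. In any other block, let $g_i$ output the current $i$-th entry of $u^+$ if the values of the parents agree with those in $h^+u^+$, and the current $i$-th entry of $u^-$ otherwise.

If the label at $T$ is plain, then $u^+=u^-$ and the output is correct. If it is a relay label, the block is preceded by $h^\sigma$. For $\sigma=+$ the rule clearly follows $u^+$. For $\sigma=-$ it follows $u^-$, since the pair is open, so the two words agree wherever their parents agree.

Finally, let $U_t$ collect the variables attached to time $t+M$. Then (1) holds with $m=2M+4\ell_0$. All of $Z_t$ is a function of $U_{\le t}$, which gives the independence required in T2. ∎

We now return to feature selection. Let $G_A$ be the pattern on $A$ with all arrows at all lags $1,\dots,p$. For a candidate $X$, let $\mathcal G_{\rm cause}$ consist of the patterns $G_A$ with $Y\in A$ and $X\notin A$. Let $\mathcal G_{\rm direct}$ consist of these patterns together with, for each $A\supsetneq\{X,Y\}$, the pattern $G_A$ without its arrows from $X$ to $Y$.

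**Theorem 3 [Necessary and sufficient conditions for a forced cause].** *Put $\Delta=\min_{G\in\mathcal G_{\rm cause}}\big(\rho(A)-\kappa(G)\big)$, where $A$ is the vertex set of $G$.*

*(i) If $\Delta>0$, then $X$ is a forced cause of $Y$.*

*(ii) If $\Delta<0$ and A4 holds, then $X$ is not a forced cause of $Y$.*

*The same statements hold for forced direct causes, with $\mathcal G_{\rm direct}$ in place of $\mathcal G_{\rm cause}$.*

*Proof.* (i) Take a model that satisfies A1–A3, and let $A$ consist of $Y$ and its observed ancestors. If $X\notin A$, then $H(G_A)$ holds. If $X\in A$ but $X$ is not a parent of $Y$, a directed path from $X$ to $Y$ passes through a third observed series. Then $H(G)$ holds for $G_A$ without its arrows from $X$ to $Y$. In either case Theorem 1a shows that the relevant minimum is at most zero.

(ii) Every pattern in the two families is strongly connected. Apply Theorem 2 to one with $\rho<\kappa$. The series outside $A$ are functions of the latent series $(U_s)_{s\le t}$, which has memory but is not an ancestor of $Y$. The resulting model satisfies A1–A3, and in it $X$ is not a cause, respectively not a direct cause, of $Y$. ∎

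**Algorithm.** Given a bound $m$, run the test (3) at level $\delta$ for each pattern in the relevant family, and select $X$ if all the tests reject. A non-cause is selected with probability at most $\delta$, because at least one of the hypotheses is then true.

## 3 EXAMPLES

### 3.1 A binary target

Let $Y$ be binary, $A=\{Y\}$ and $p=1$. The wires are the pairs $(u,\bar u)$, where $\bar u$ is the bitwise complement of $u$. Hence
$$\kappa_n=\tfrac12\sum_{u\in\{0,1\}^n}\min\{P(u),P(\bar u)\},$$
which is the Bayes error for telling $Y$ from its mirror image. Under A4,
$$\kappa=\lim_n\Big(\sum_{u\in\{0,1\}^n}\sqrt{P(u)P(\bar u)}\Big)^{1/n}.$$
The limit exists by (4), and the upper bound follows from $\min(a,b)\le\sqrt{ab}$. For the lower bound, use (4) to compare $P$ with independent long blocks and apply the theorem of Chernoff (1952). By symmetry its optimal exponent is $1/2$.

With one candidate, causation is thus forced when the exponential rate at which $Y$ forgets is below the Chernoff information rate between $Y$ and $\bar Y$. It is not forced when that rate is above.

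### 3.2 Rare events

Let $p=1$. Suppose that, given its own past, $Z^A_t\ne\mathbf 0$ has probability at most $\theta<1/2$. The words of a wire disagree at every time, so the words with at least $n/2$ nonzero letters form a blocking set. The binomial tail bound gives
$$\kappa(G_A)\le2\sqrt{\theta(1-\theta)}.$$

For instance, let $X$ be a symmetric binary Markov chain with lag-one autocorrelation $r$, $|r|<1$. Let $Y_t$ be Bernoulli with parameter $\theta_{X_{t-1}}$, where $0<\theta_0<\theta_1<1/2$. Then $\mathrm{Cov}(X_0,Y_{n+1})=(\theta_1-\theta_0)r^n/4$, and $Y_{>n}$ depends on the past only through $X_n$. So $\rho(\{Y\})=|r|$. Counting balanced words gives the lower bound in
$$2\sqrt{\theta_0(1-\theta_1)}\le\kappa\le2\sqrt{\theta_1(1-\theta_1)}.$$

For event probabilities of 1% and 2%, $X$ is a forced cause if $|r|>0.28$ and is not one if $|r|<0.19$. As $\theta_0,\theta_1\to\theta$, both bounds tend to $2\sqrt{\theta(1-\theta)}$. An arbitrarily weak effect of a sufficiently persistent cause therefore cannot be explained by any memoryless confounder.

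### 3.3 Cases in which nothing is forced

Under A4 we have $\rho<1$. Two situations follow in which no candidate is a forced cause.

First, suppose that every value of $Y_t$ has probability at most $1/2$ given the past of $Y$. By Hall's theorem, two copies of $Y$ can be coupled step by step so that they always disagree. Hence $\kappa_n\ge1/2$ and $\kappa=1$.

Second, let $p$ grow. Applying a cyclic permutation to every $p$-th letter of a word $u$ gives a word $u'$ such that $(u,u')$ is a wire for $G_{\{Y\}}$. This map is a bijection, and $P(u)\le C^{n/p}P(u')$ by (4). Every blocking set therefore has probability at least $(1+C^{n/p})^{-1}$. So $\kappa\ge C^{-1/p}$, which exceeds $\rho$ for large $p$.

## 4 DISCUSSION

**Which lag restriction matters.** Mastakouri et al. (2021) restrict both the lags of the latent causes and the self-lags of the observed series. For finite-valued series these restrictions play different roles. Causes can be forced with no bound on the latent lags (Section 3.2). With no bound on the self-lags, no regular law forces any cause (Section 3.3). Taking $A$ to be all observed series, Theorems 1a and 2 also show when the memoryless model itself can be refuted.

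**Limitations.** We do not settle the case $\rho=\kappa$, or the converse for patterns that are not strongly connected. Theorem 3 does not need the latter. The model constructed in Theorem 2 need not be faithful, so the theorem describes what can be deduced without assumptions of that kind. It keeps $Y$ a sink when $A=\{Y\}$, but not in general, and its lag range may be very large. The test (3) needs a bound on $m$, although the population criterion does not. The number of patterns is exponential in $d$. We report no simulations.

**Comparison with related work.** Gerhardus (2024) characterizes the ancestral graphs of time series with latent variables, which describe their CI constraints. Geiger et al. (2015), Reiter et al. (2024) and Hochsprung et al. (2025) allow latent memory, but use linear models with generic coefficients. Jahn et al. (2025) identify effects when the graph is known. Our results concern arbitrary mechanisms and all constraints on the observed law, and they require A3.

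Inequality (2) belongs to the family of the instrumental inequality (Pearl, 1995), constraints from e-separation (Evans, 2012; Finkelstein et al., 2021) and dimension witnesses (Gallego et al., 2010). All of these exploit a bottleneck of small cardinality. Inflation gives a complete hierarchy of tests for a fixed finite graph (Navascués and Wolfe, 2020). Theorem 2 concerns an infinite graph and a union over all latent lag ranges, and we know of no earlier criterion of this kind. Its closest relative is the result of Gunsilius (2021) that instrument validity is untestable for continuous treatments.

Several proof ideas are borrowed. Following disagreements along arrows comes from disagreement percolation (van den Berg and Maes, 1994), and resetting the state comes from coupling from the past (Propp and Wilson, 1996). Polytopes of forecasts go back to Heller (1965), and marker constructions to Keane and Smorodinsky (1979). Lemma 1 uses the colour reduction of Cole and Vishkin (1986); see also Holroyd et al. (2017). We need void blocks because a finite-range rule cannot produce separated markers with bounded gaps (Alon and Feldheim, 2014).

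**Conclusion.** Latent causes with several lags can remove the conditional independences used for causal feature selection, yet the observed law may still force a cause. For regular finite-valued series, comparing $\rho$ with $\kappa$ decides when it does, apart from equality.

## APPENDIX

In A.1–A.4 we work under the hypotheses of Theorem 2 and fix $\rho<\rho_1<\rho_2<\kappa'<\kappa(G)$.

### A.1 Forgetting

**Lemma 3.** *There are $\epsilon_k\to0$ with the following property. Let $E$ prescribe all coordinates, the $A$-coordinates, or no coordinates of the first $k$ letters. Put $\mu_E=\sum_{w\in E}\mu_w$ and $P^E=P_E/P(E)$. Then*
$$\|\mu_E-\mu(E)P^E\|\le\epsilon_kP(E)\|\mu\|\qquad\text{for all }\mu\in\mathcal V.$$

*Proof.* Let the chain in A4 have order $r$ and transition probabilities at least $\delta$. Conditioned on $E$, it is an inhomogeneous Markov chain. The probability of its next $r$ letters $x$, given its state, is proportional to a number in $[\delta^r,1]$ times a function of $x$ alone. Each $r$-step kernel therefore dominates $\delta^r$ times a law that does not depend on the state. Hence $\|Q_s^E-P^E\|\le C(1-\delta^r)^{\lfloor k/r\rfloor}$.

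Write $\mu=\sum_sv_sQ_s$ with $\sum_s|v_s|\le C\|\mu\|$. Then
$$\mu_E-\mu(E)P^E=\sum_sv_sQ_s(E)(Q_s^E-P^E),$$
and $Q_s(E)\le CP(E)$. ∎

### A.2 Wires that can be concatenated

**Lemma 4.** *There are $L>p$ and a symmetric probability law $\Gamma$ on open pairs of length $L$ that disagree in every entry of their last $p$ letters, whose marginal $\lambda$ satisfies*
$$\lambda^{\otimes j}(v)P(u)\le(\kappa')^{-jL}P(vu)$$
*for all $j$, all $v\in\mathcal A^{jL}$ and all words $u$ over $\mathcal A$.*

*Proof.* Let $n>2p$. Among symmetric measures on wires of length $n$ with marginal at most $P$, take one of maximal mass. The words at which its marginal equals $P$ form a blocking set, since otherwise mass could be added. So its mass is at least $\kappa_n$.

Put $L=n+p|A|$ and modify each wire as follows:

- Replace the first $p$ letters by $h^+$ and $h^-$.
- Keep the letters $p+1,\dots,n-p$.
- From time $n-p+1$ to time $L$, set each pair of entries to $(0,1)$ if some parent disagrees, and to $(0,0)$ otherwise.

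By induction no disagreement is lost, and the new pair is open. It has a disagreement at some time in $(n-p,n]$. This persists along the self-arrow, and by strong connectivity it reaches every series by time $n+p(|A|-1)$.

Symmetrize and normalize to obtain $\Gamma$. Only boundedly many letters were changed or added, so (4) gives $\lambda\le CP/\kappa_n$. Applying (4) again gives
$$\lambda^{\otimes j}(v)P(u)\le(C/\kappa_n)^jP(vu),$$
with $C$ independent of $n$. Since $\kappa'<\kappa(G)\le1$, some $n$ satisfies $C/\kappa_n\le(\kappa')^{-L}$. ∎

### A.3 Coupling along wires

**Lemma 5.** *There is $c_0>0$ with the following property. Let $\ell\ge L$, and let $E$ be either $\mathcal A^\ell$ or the set of its words that end in $h^+$ or $h^-$. Let $K^+$ and $K^-$ be measures on $E$ of equal mass, both at least $\gamma P$ on $E$. Suppose that, for $0\le t<\ell$, the marginal of $K^+-K^-$ on the last $\ell-t$ letters is at most $c_0\gamma\rho_2^tP$ in absolute value. Then $K^+$ and $K^-$ have a coupling on open pairs.*

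*Proof.* Cut the positions into $J$ pieces of length $L$ and a last piece of length in $[L,2L)$.

On the words of any piece, the open pairs form a connected graph. To see this, let $x,x'$ differ only at the entry $(i,t)$. Changing the entries $(i,1),\dots,(i,t-1)$ of $x'$ gives a word that forms an open pair with each of them. The graph stays connected on the words ending in $h^\pm$, because $(\mathbf 0\cdots\mathbf 0,\mathbf 1\cdots\mathbf 1)$ is open. By routing along a fixed spanning tree, any measure $R$ of mass zero on one of these graphs can be written as
$$R=\sum_{(x,x')\text{ open}}f(x,x')(\delta_x-\delta_{x'}),\qquad f\ge0,\quad \sum f\le C\sum|R|.\tag{6}$$

Let $D_j$ be the marginal of $K^+-K^-$ after deleting the first $j$ pieces. Put $R_j=D_j-\lambda\otimes D_{j+1}$ for $j<J$, and $R_J=D_J$. Telescoping gives
$$K^+-K^-=\sum_{j=0}^J\lambda^{\otimes j}\otimes R_j.$$
Fix $j$ and the word $u$ that follows piece $j+1$, which is empty if $j=J$. The measure $x\mapsto R_j(xu)$ has mass zero and total variation at most $Cc_0\gamma\rho_2^{jL}P(u)$. Represent it as in (6), using the restricted graph for $j=J$ if $E$ is restricted. Give the pair $(vxu,\,v'x'u)$ the mass $\Gamma^{\otimes j}(v,v')f(x,x')$. This pair is open, and both words lie in $E$.

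Let $\Xi$ be the sum of all these masses. Both marginals of $\Gamma$ equal $\lambda$, so the marginals of $\Xi$ satisfy $\Xi^+-\Xi^-=K^+-K^-$. By Lemma 4 and the bound $P(u)\le CP(xu)$,
$$\Xi^\pm\le Cc_0\gamma\sum_{j\ge0}(\rho_2/\kappa')^{jL}\,P\le\gamma P$$
for a small $c_0$ that does not depend on $\ell$. Complete the coupling by placing $K^+-\Xi^+=K^--\Xi^-\ge0$ on the diagonal. ∎

This coupling is continuous in $K^\pm$, and it is diagonal if $K^+=K^-$.

### A.4 Proof of Lemma 2

The constants below do not depend on $\eta$ or $\ell$. We choose $\eta$ small first, and then $\ell_0$ large.

**Plain labels.** The closure of $\{P^w\}$ is compact in the affine space $P+\mathcal V_0$, and its elements have densities bounded below. Cover it by the interiors of finitely many small simplices. Their vertices $\mu_1,\dots,\mu_N$ are laws with $\mu_k\ge cP$, and their convex hull contains a neighbourhood of that closure.

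The plain labels are $k=1,\dots,N$, with forecast $\mu_k$ and weight $q_0(k)=1$, and $(j,\pm)$ for $j\ge1$, with forecast $P\pm\eta e^{-j^2}\xi_j$ and weight $q_0(j,\pm)=2^{-j}$. The *barycentre* of a signed measure on labels is the corresponding linear combination of forecasts.

For every word $y$ there is a law $r_y$ on plain labels with barycentre $P^y$ and $cq_0\le r_y\le q_0$. To obtain it, assign the mass $cq_0$ first, with $c$ small. The normalized remainder lies in the convex hull of the $\mu_k$.

Fix a linear right inverse $\Lambda$ of the barycentre map. On $\mathcal V$ it uses only the labels $1,\dots,N$. It sends $\sum_jc_j\xi_j$ to the masses $\pm e^{j^2}c_j/(2\eta)$ at $(j,\pm)$.

Let $\phi\in\mathcal V\oplus\mathcal J$ have coefficients $c_j$, let $0\le t\le\ell$, and let $|w|=\ell-t$. The $j$-th coefficient of $(S^t\phi)_w$ is either $0$ or $c_{j+\ell}$, and
$$e^{j^2}|c_{j+\ell}|\le2^{-j}e^{-\ell^2}\|\phi\|_*.\tag{7}$$
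The $\mathcal V$-component of $(\xi_j)_w$ has norm at most $C^jP(w)$ by (4). For $j\le|w|$ it is the whole measure, and for $j>|w|$ it is $1\{w=\mathbf 0^{|w|}\}P-P_w$. Therefore
$$\big|\Lambda\big((S^t\phi)_w\big)\big|\le C\Big(\|S^t\phi\|_*P(w)+e^{-\ell^2}\|\phi\|_*/\eta\Big)q_0.\tag{8}$$
Also $\|S^t\phi\|_*\le C\|\phi\|_*$ always, and $\|S^t\phi\|_*\le C\rho_1^t\|\phi\|_*$ on $\mathcal V_{\rm fast}\oplus\mathcal J$.

**A base kernel.** For $w\in\mathcal Z^\ell$, let $y$ be its last $k_0$ letters. For $\mu=\mu_k$ put
$$B(w,\cdot)=\mu(w)r_y+\Lambda\big(\mu_w-\mu(w)P^y\big).$$
Its barycentre is $\mu_w$. Write $w=w'y$ and apply Lemma 3 to $\mu_{w'}$. With (4), this bounds the second term by $C\epsilon_{k_0}P(w)q_0$. Fix $k_0$ so that $B(w,\cdot)\ge2c_1P(w)q_0$ for some $c_1>0$.

The sum $b_k=\sum_wB(w,\cdot)$ has barycentre $S^\ell\mu_k$, and it is a fixed linear function of $S^{\ell-k_0}\mu_k$. For $k=0$ it is the law $b=\sum_yP(y)r_y$, with barycentre $P$. By Lemma 3, $|b_k-b|\le o(1)q_0$ as $\ell\to\infty$.

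**Relay labels.** Let $(e_i)$ list a basis of $\mathcal V_{\rm fast}$ consisting of unit vectors, and the elements $e^{-j^2}\xi_j$. Give them positive weights $\omega_i$ with sum one, proportional to $2^{-j}$ on the latter. The relay labels are the pairs $(i,\varepsilon)$ with $\varepsilon=\pm1$, and their forecasts are $P+\sigma\varepsilon\eta e_i$.

Set $q=(1-\eta)b$ on plain labels and $q(i,\varepsilon)=\eta\omega_i/2$. This proves (a).

**The kernel.** Fix $\sigma$, put $\phi=\zeta+\sigma\nu$, and write $u=w^A$. Let $\Theta$ be the law on $\mathcal Z^\ell$ that draws $\ell-p$ letters from $P$ and appends $h^+$ or $h^-$ with equal probability. Then $\Theta\le CP$. Decompose
$$S^\ell(\mu_k+\phi)-P=\sum_i\psi_ie_i+\chi_0,\qquad\chi_0\in\mathcal V_{\rm slow}.$$
By Lemma 3 and (7), $|\psi_i|\le o(1)\omega_i$ and $\|\chi_0\|=o(1)$, uniformly. On plain labels define
$$\begin{aligned}K^\sigma(w,\cdot)={}&B(w,\cdot)-\Theta(w)\big(b_k-(1-\eta)b\big)\\&+\Lambda\big(\phi_w-\Theta(w)S^\ell\phi\big)+\Lambda\Big(\chi_w-\tfrac{P(w)}{P(u)}\chi_u\Big),\end{aligned}\tag{9}$$
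and on relay labels define
$$K^\sigma\big(w,(i,\varepsilon)\big)=\tfrac12\Theta(w)\big(\eta\omega_i+\sigma(w)\,\varepsilon\,\psi_i/\eta\big).\tag{10}$$

*Positivity.* By (4) and (8), the terms after $B$ in (9) total at most $(C\eta+o(1))P(w)q_0$ in absolute value. Here we use that $e^{-\ell^2}/P(w)\to0$ uniformly. So for small $\eta$ and large $\ell$, (9) is at least $c_1P(w)q_0$, and (10) is at least $\eta\omega_i\Theta(w)/4$.

*Item 1.* Summing (9) over $w$ gives $(1-\eta)b$. Summing (10) over $w$ gives $\eta\omega_i/2$, because $\sum_w\Theta(w)\sigma(w)=0$. The words in the support of $\Theta$ end in $h^\pm$.

*Item 2.* At a fixed $w$, the relay labels have barycentre $\Theta(w)(\eta P+\sum_i\psi_ie_i)$. Adding the barycentre of (9) gives
$$\sum_aK^\sigma(w,a)\mu_{a,\sigma(w)}=(\mu^\sigma)_w-\Theta(w)\chi_0-\tfrac{P(w)}{P(u)}\chi_u .$$
Both subtracted terms lie in $\mathcal N$. Define
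$$\chi'(w)=\frac{\Theta(w)\chi_0+\frac{P(w)}{P(u)}\chi_u}{\sum_aK^\sigma(w,a)}.$$
Then item 2 holds. Since $\chi(u)=0$, Lemma 3 gives $\|\chi_u\|\le\epsilon_\ell P(u)\|\chi\|$. Hence $\|\chi'(w)\|\le C(\|\chi_0\|+\epsilon_\ell\eta)\le\eta$ for large $\ell$.

*Item 3.* Only the last term of (9) involves $\chi$, and it sums to zero over the words $w$ with $w^A=u$. It remains to apply Lemma 5 to the $A$-marginals, one label at a time.

For a plain label $a$,
$$(K^+-K^-)(w,a)=2\Lambda\big(\nu_w-\Theta(w)S^\ell\nu\big)(a).$$
Summing over the first $t$ letters replaces $\nu_w$ by $(S^t\nu)_{w'}$, where $w'$ is the rest of the word. By (8), the result is at most $C\eta\rho_1^tP(w')q_0(a)$ in absolute value for large $\ell$. This bound passes to the $A$-marginal. Lemma 5 applies with $\gamma=c_1q_0(a)$, provided that $C\eta\le c_0c_1$.

For a relay label $(i,\varepsilon)$, the two values of $\psi_i$ differ by twice the $i$-th coordinate of $S^\ell\nu$. This is at most $C\eta\rho_1^\ell\omega_i$. So $K^+-K^-$ and all its marginals are bounded by $C\rho_1^\ell\omega_iP$. On the words ending in $h^\pm$, both $A$-marginals are at least $\gamma P$ with $\gamma=\eta\omega_i/8$. Since $\rho_1<\rho_2$, Lemma 5 applies for large $\ell$.

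All the formulas are measurable in $(\zeta,\nu,\chi)$. ∎

### A.5 Proof of Lemma 1

Let each $V_t$ be an infinite sequence of fair bits. For distinct bit sequences $x,x'$, put $\mathrm{cv}(x,x')=2i+x_i$, where $i\ge0$ is the first index at which they differ. Integers are read in binary, with the least significant bit first. If $x\ne x'$ and $x'\ne x''$, then $\mathrm{cv}(x,x')\ne\mathrm{cv}(x',x'')$.

For $1\le k\le\ell_0$ put
$$b^k_t=\mathrm{cv}(V_t,V_{t-k}),\qquad c^k_t=\mathrm{cv}(b^k_t,b^k_{t-k}).$$
Almost surely $c^k_t\ne c^k_{t-k}$. Enumerate the vectors of $\ell_0$ nonnegative integers by increasing largest entry, and let $R_t$ be the rank of $(c^1_t,\dots,c^{\ell_0}_t)$. Then $R_s\neq R_t$ whenever $0<|s-t|\le\ell_0$.

If $R_t\ge x$, some $c^k_t$ is at least $x^{1/\ell_0}-1$. Then $b^k_t$ or $b^k_{t-k}$ is at least $2^{(x^{1/\ell_0}-2)/2}$. These variables have geometric tails, so $\Pr(R_t\ge x)=O(e^{-x^4})$.

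Call $s$ a *centre* if $R_s$ is the smallest rank within distance $\ell_0$ of $s$, and in that case call $s+\ell_0$ a marker. Markers are more than $\ell_0$ apart, and the rule at time $t$ uses only $V_{t-4\ell_0},\dots,V_t$.

From any $s$, move repeatedly to the position of the smallest rank within distance $\ell_0$. This reaches a centre in at most $R_s$ moves. So if $(t,t+j)$ contains no marker, then $s=t+\lfloor j/2\rfloor$ satisfies $R_s\ge\lfloor j/2\rfloor/\ell_0-1$. For large $j$, $R_s$ is independent of $V_{\le t}$, and the stated bound follows. ∎
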